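# Optimal Multilevel Monte Carlo Metamodeling for Variance Function Estimation under Weak Moment Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** This work determines, up to constant factors, the number of simulation runs needed to estimate the variance function of a stochastic simulation model with $d$ inputs to mean integrated squared error $\epsilon^2$. The output is assumed to have $p>2$ moments and a random Lipschitz constant with $q\in[1,p]$ moments. The optimal budget is attained by a two-stage multilevel Monte Carlo metamodeling estimator, and the matching lower bounds hold for all sequential procedures. For $p=q=4$, the setting of Zhang and Chen, their bound $\epsilon^{-2}\log^2(1/\epsilon)$ in the critical dimension $d=2$ is reduced to the optimal $\epsilon^{-2}\log(1/\epsilon)$. For $p=4$ and $d\ge3$, their rate $\epsilon^{-d}$ remains attainable if and only if $q\ge4/3$. Adaptive sampling is essential for this: at $q=4/3$, every design fixed in advance needs order $\epsilon^{-d-2}$ runs, as many as standard Monte Carlo metamodeling.

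## 1. Introduction

The variability of a simulation output usually depends on the input. Robust design, risk management and variance-based sensitivity analysis all need an estimate of this dependence over the whole input space. A metamodel provides one from a limited number of runs, and its accuracy depends on where the runs are placed and which of them share random numbers.

Multilevel Monte Carlo (MLMC) is a systematic way of making these choices. Heinrich and Sindambiwe (1999) developed it for parametric integration [8], and Giles (2008) for path simulation [2]. Rosenbaum and Staum (2017) applied it to metamodels of the mean function [11], and Mycek and De Lozzo (2019) analyzed multilevel estimators of variances and covariances [10].

Zhang and Chen (2025) extended MLMC metamodeling to the variance function [14]. They assume that the output and its Lipschitz constant both have finite fourth moments. Their main theorem bounds the budget for mean integrated squared error (MISE) $\epsilon^2$ by $O(\epsilon^{-2})$, $O(\epsilon^{-2}\log^2(1/\epsilon))$ or $O(\epsilon^{-2\phi})$, according as a design parameter $\phi$ is below, equal to or above one. On a $d$-dimensional input space, their condition on the smoothing weights forces $\phi\ge d/2$, and regular grids give equality. The theorem leaves open whether these budgets are optimal. It also excludes models in which a few replications are very sensitive to the input, so that the Lipschitz constant has a heavy tail.

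This work settles both matters. Two other lines of research are close to it. Kirchner et al. (2026) give MLMC upper bounds for moments of Banach space valued random variables, allowing low integrability, with prescribed sample sizes [9]. Heinrich (2023, 2024) showed that adaptive randomized algorithms can beat nonadaptive ones by a power of the budget, for parametric integration with an error norm stronger than $L_2$ [5, 6] and for scalar means in mixed-norm spaces [7]. These results do not give the complexity of our problem, which depends on the interplay of two different moment conditions.

Several of our tools are borrowed. Giving more samples to realizations that look large in a first stage follows [7]. The averaging rule that keeps our estimator unbiased is in the spirit of Thompson's adaptive cluster sampling [13]. Recovering a function from noisy differences is related to the use of derivative data by Hall and Yatchew [4]. Our logarithmic lower bound uses the van Trees inequality [3] and a variant of the bound of Barnes, Han and Özgür on Fisher information in terms of message length [1].

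We make three contributions. To state them, put

$$\beta=\frac{p-q}{q(p-2)},\qquad \lambda=\max\Big\{2,\ d,\ d\beta,\ \frac p{p-2}+\frac{dq\beta}{d+q}\Big\},\qquad \lambda_0=\max\Big\{2,\ d,\ \frac p{p-2}+d\beta\Big\}.\tag{1.1}$$

First, we construct an estimator with budget $O(\epsilon^{-\lambda})$, with one extra factor $\log(1/\epsilon)$ when $d=\lambda=2$. Second, we prove that no procedure does better, for any $d\ge1$, $2<p<\infty$ and $1\le q\le p$. Third, we show that the optimal exponent for designs fixed in advance is $\lambda_0$, which identifies exactly when adaptivity saves a power of $\epsilon$.

Section 2 defines the estimator. Section 3 analyzes it and states the complexity theorems. Section 4 gives the lower bounds, and Section 5 concludes. The longer proofs are in the appendices.

## 2. Two-Stage Multilevel Monte Carlo Metamodeling

Subsection 2.1 specifies the admissible procedures, and Subsection 2.2 constructs our estimator.

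### 2.1. Basic Setup

Let $\mathcal Y(\theta,\omega)$ be the jointly measurable output at input $\theta\in\Theta\subset\mathbb R^d$ and seed $\omega$, where $\Theta$ is compact. Write $\mathcal Z(\theta)=\mathcal Y(\theta)-\mathbb E\mathcal Y(\theta)$. The target is $\mathbb V(\theta)=\mathbb E\mathcal Z(\theta)^2$.

Independent, identically distributed seeds $\omega_1,\omega_2,\dots$ are available. A *run* returns $\mathcal Y(\theta,\omega_m)$ for a chosen pair $(\theta,m)$, so common random numbers are allowed. Runs are the only source of information about the model and the seeds. A *procedure with budget $n$* makes at most $n$ runs and returns a function $\widehat{\mathbb V}$. It may be randomized and may choose each run from the earlier outputs. It has a *fixed design* if all pairs $(\theta,m)$ are chosen before any output is seen. Its error is

$$\operatorname{MISE}(\widehat{\mathbb V})=\mathbb E\int_\Theta(\widehat{\mathbb V}-\mathbb V)^2\,d\theta=\|\operatorname{Bias}(\widehat{\mathbb V})\|_2^2+\|\operatorname{Var}(\widehat{\mathbb V})\|_1 .$$

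The symbols $\lesssim$ and $\asymp$ hide constants depending only on $d,p,q$ and $\Theta$. We write $x_+=\max\{x,0\}$. To *clip* a number at $H$ is to project it onto $[-H,H]$.

### 2.2. The Estimator

**Scenarios.** After translating and rescaling, assume $\Theta\subset[0,1/2]^d$. We use Whitney's linear extension operator [12, Chapter VI, Section 2]. It extends a function on $\Theta$ to $\mathbb R^d$ and increases its Lipschitz constant by at most a constant factor. Each extended value is a convex combination of boundedly many original values, with nodes and weights that do not depend on the function. Composing the extension with $x\mapsto(\operatorname{dist}(x_i,\mathbb Z))_{i\le d}$ gives a function on the torus $\mathbb T=\mathbb R^d/\mathbb Z^d$.

For $0<\epsilon<1$, put $H=\epsilon^{-1/(p-2)}$. To form a *scenario* $g$, take two new seeds, extend $(\mathcal Y(\cdot,\omega)-\mathcal Y(\cdot,\omega'))/\sqrt2$ to $\mathbb T$, and clip it at $H$. One value of $g$ costs $O(1)$ runs. The mean function cancels, and $\mathbb Eg^2$ approximates $\mathbb V$ on $\Theta$.

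**Levels.** Let

$$\alpha=1/\max\{1,\beta\},\qquad h_*=\epsilon^{1/\alpha},\qquad L=\lceil\log_2(1/h_*)\rceil .$$

Take integers $0=\ell_0<\ell_1<\dots<\ell_J=L$. For $j\ge1$ define

$$N_j=2^{d\ell_j},\quad h_j=2^{-\ell_j-1},\quad H_j=N_j^{1/p},\quad \Xi_j=\{\xi\in\mathbb Z^d:2^{\ell_{j-1}}\le\|\xi\|_\infty<2^{\ell_j}\},$$

and set $H_0=0$ and $\Xi_0=\{0\}$. Let $\Pi_j$ be the orthogonal projection in $L_2(\mathbb T)$ onto the frequencies in $\Xi_j$. Let $g_j$ be $g$ clipped at $H_j$. Then

$$\sum_{j=0}^J\Pi_jg^2=\sum_{j=0}^J\Pi_j(g^2-H_j^2)_++\sum_{j=1}^J\Pi_jg_j^2 .\tag{2.1}$$

Level $0$ estimates the whole first sum on the right. That sum equals $\int_{\mathbb T}\Phi_0(x)\,dx$, where $\Phi_0(x)$ is the function

$$\Phi_0(x)(\theta)=\sum_{j=0}^J(g(x)^2-H_j^2)_+\sum_{\xi\in\Xi_j}e^{2\pi\mathrm i\xi\cdot(\theta-x)} .$$

Level $j\ge1$ estimates $\Pi_jg_j^2$ from the differences $X_j(x)=\big(g_j(x+h_je_i)^2-g_j(x)^2\big)_{i\le d}$. Let $i(\xi)$ be the first index maximizing $|\xi_i|$. For $y\in\mathbb R^d$, define the real-valued function

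$$R_j(x,y)(\theta)=\sum_{\xi\in\Xi_j}\frac{y_{i(\xi)}\,e^{2\pi\mathrm i\xi\cdot(\theta-x)}}{e^{2\pi\mathrm ih_j\xi_{i(\xi)}}-1},$$

and put $\Phi_j(x)=R_j(x,X_j(x))$. Comparing Fourier coefficients gives

$$\int_{\mathbb T}\Phi_j(x)\,dx=\Pi_jg_j^2 .\tag{2.2}$$

**Scores.** For $j\ge1$, let $A_j(x)$ be the largest value of $|g_j|$ at the points $x,x+h_je_1,\dots,x+h_je_d$. Let $S_j(x)=\max_i|g_j(x+h_je_i)-g_j(x)|/h_j$. Define the scores

$$s_0(x)=\max\{1,|g(x)|^p\},\qquad s_j(x)=\max\{1,A_j(x)^p,S_j(x)^q\}.$$

For a given level and scenario, the *classes* are the sets $E_k=\{x:2^k\le s_j(x)<2^{k+1}\}$, $k\ge0$. A *probe* at $x$ computes $\Phi_j(x)$ and $s_j(x)$, at a cost of $O(1)$ runs.

**Sampling.** Independently on each level $j=0,\dots,J$, with $M=M_j$, do the following.

1. Draw $M$ independent scenarios. Probe scenario $i$ at one uniform point $U_i\in\mathbb T$, and set $w_i=2^k$ if $U_i$ lies in its class $E_k$.
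2. Probe scenario $i$ at $m_i=\lfloor Mw_i/\sum_{l}w_l\rfloor$ further independent uniform points.
3. For each scenario, average $\Phi_j$ over those of its $m_i+1$ points that lie in the same class as $U_i$. Let $\widehat\Delta_j$ be the mean of these $M$ averages.

The estimator is $\widehat{\mathbb V}=\sum_{j=0}^J\widehat\Delta_j$, restricted to $\Theta$. Level $j$ never uses more than $2M_j$ probes. The numbers $\ell_j$ and $M_j$ are specified in Appendix A.4.

## 3. Theoretical Framework

This section bounds the bias and the variance of $\widehat{\mathbb V}$ and then states the complexity theorems. Fix $2<p<\infty$ and $1\le q\le p$.

**Assumption 3.1.** The set $\Theta$ is compact and has nonempty interior.

**Assumption 3.2.** $\sup_{\theta\in\Theta}\mathbb E|\mathcal Z(\theta)|^p\le1$.

**Assumption 3.3.** Almost surely, $\mathcal Z(\cdot,\omega)$ is Lipschitz with a constant $\kappa(\omega)$, and $\mathbb E\kappa^q\le1$.

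Other finite bounds reduce to these by rescaling $\mathcal Y$. The interior is needed only for the lower bounds, and no regularity of the mean function is required.

Up to this rescaling, the moment and Lipschitz assumptions of [14] imply Assumptions 3.2 and 3.3 with $p=q=4$; see Lemma 3.4 there. If the null set in their Lipschitz condition depends on the pair of inputs, pass to a Lipschitz modification. This leaves our estimator unchanged almost surely, since all its potential probe points can be drawn in advance, independently of the seeds.

Define $r=q(p+d)/(q+d)\in[q,p]$. Direct calculation gives

$$2+\frac{4-r}{p-2}=\frac p{p-2}+\frac{dq\beta}{d+q},\qquad\text{hence}\qquad H^{(4-r)_+}\le\epsilon^{2-\lambda}.\tag{3.1}$$

The next two lemmas are proved in Appendices A.1 and A.2.

**Lemma 3.4.** *A scenario has a Lipschitz constant $K\ge1$ with $\mathbb EK^q\lesssim1$, and $\sup_x\mathbb E|g(x)|^p\lesssim1$. Moreover, $\bar A=\max\{1,\|g\|_\infty\}$ satisfies $\mathbb E\bar A^r\lesssim1$.*

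**Lemma 3.5.** *For $j\ge1$, let $\rho_j=4^{\ell_j-\ell_{j-1}}$ and $G_j=\sum_{\xi\in\Xi_j}(4h_j\|\xi\|_\infty)^{-2}$. For every vector $y$ and every square-integrable vector field $y(\cdot)$,*

$$\|R_j(x,y)\|_2^2\le G_j\|y\|^2,\qquad\Big\|\int R_j(x,y(x))\,dx\Big\|_2^2\le\rho_j\int\|y(x)\|^2dx .$$

*Also $G_j\lesssim\rho_jN_j$, and $G_j\lesssim\ell_jh_j^{-2}$ if $d=2$.*

### 3.1. Bias

The following lemma shows that the sampling rule is unbiased and bounds its variance. The variance bound does not deteriorate when a class has small measure. The proof is in Appendix A.3.

**Lemma 3.6.** *Fix a level $j$. Let $a_k,b_k$ be functions of the scenario such that $\|\int_{E_k}\Phi_j\|_2^2\le a_k|E_k|$, and $\|\Phi_j(x)\|_2^2\le b_k$ for $x\in E_k$. Then $\mathbb E\widehat\Delta_j=\mathbb E\int_{\mathbb T}\Phi_j$, and*

$$\|\operatorname{Var}(\widehat\Delta_j)\|_1\lesssim\frac1{M_j}\,\mathbb E\sum_{k:\,E_k\ne\emptyset}\Big(a_k+\frac{b_k}{M_j}+\frac{b_k}{2^k}\Big).$$

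**Proposition 3.7.** *Under Assumptions 3.1–3.3, $\|\operatorname{Bias}(\widehat{\mathbb V})\|_2\lesssim\epsilon$.*

*Proof.* Let $\bar{\mathbb V}=\mathbb Eg^2$. By Lemma 3.6, (2.1) and (2.2), $\mathbb E\widehat{\mathbb V}=\sum_{j\le J}\Pi_j\bar{\mathbb V}$. On $\Theta$, the clipping error satisfies $0\le\mathbb V-\bar{\mathbb V}\lesssim H^{2-p}=\epsilon$.

For $0\le u\le1$ we have

$$|g(x)^2-g(x')^2|\le\|x-x'\|^uK^u\big(|g(x)|+|g(x')|\big)^{2-u},\qquad\frac uq+\frac{2-u}p=1-\frac{p-2}p(1-u\beta).\tag{3.2}$$

Take $u=\alpha$. Since $\alpha\beta\le1$, Hölder's inequality gives $|\bar{\mathbb V}(x)-\bar{\mathbb V}(x')|\lesssim\|x-x'\|^\alpha$. Identity (2.2) and Lemma 3.5 apply equally to $\bar{\mathbb V}$ and the band $2^{\ell-1}\le\|\xi\|_\infty<2^\ell$. They show that the projection of $\bar{\mathbb V}$ onto this band has norm $O(2^{-\alpha\ell})$. The sum over $\ell>L$ is $O(h_*^\alpha)=O(\epsilon)$. ∎

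### 3.2. Variance

We treat level $0$ first and then the levels based on differences.

**Proposition 3.8.** *If $M_0\ge\epsilon^{-\lambda}$, then $\|\operatorname{Var}(\widehat\Delta_0)\|_1\lesssim\epsilon^2$.*

*Proof.* On $E_k$ we have $g^2\lesssim2^{2k/p}$. A band $j\ge1$ contributes to $\Phi_0(x)$ only if $N_j<|g(x)|^p<2^{k+1}$. Thus $O(2^k)$ frequencies occur, and we may take $b_k\asymp2^{4k/p}2^k$. Next,

$$\int_{E_k}\Phi_0=\int_0^\infty\Big(\sum_{j:\,H_j^2<t}\Pi_j\Big)\mathbf 1_{E_k\cap\{g^2>t\}}\,dt .$$

The operator in parentheses is an orthogonal projection. The norm of the integral is therefore at most $|E_k|^{1/2}\sup_{E_k}g^2$, and we may take $a_k\asymp2^{4k/p}$.

A nonempty class has $2^k\le\bar A^p\le H^p\le M_0$. Lemma 3.6, Lemma 3.4 and (3.1) now give

$$\|\operatorname{Var}(\widehat\Delta_0)\|_1\lesssim\mathbb E\bar A^4/M_0\lesssim H^{(4-r)_+}/M_0\le\epsilon^2 .\qquad∎$$

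For the other levels we need two exponents. The first is

$$\eta=1-\frac{d(p-q)}{p(d+q)}>0 .$$

The second is $v=1$ if $\beta\le1$. If $\beta>1$, then $q<p/(p-1)<2$, and we fix $v\in[\alpha,1)$ with $v>q/2$ and $2v\beta\le\lambda$. This is possible because $2\alpha\beta=2\le\lambda$ and $q\beta<p/(p-2)\le\lambda$. In both cases,

$$\tfrac12<v\le1,\qquad2v/\alpha\le\lambda .\tag{3.3}$$

**Proposition 3.9.** *If $j\ge1$ and $M_j\ge N_j$, then $\|\operatorname{Var}(\widehat\Delta_j)\|_1\lesssim\epsilon^2C_j/M_j$, where*

$$C_j=\rho_jh_j^\eta\,\epsilon^{-\lambda}+G_j(h_j/h_*)^{2v}.$$

*Proof.* Let $x_k=\sup_{E_k}\|X_j\|^2$, with $x_k=0$ for an empty class. By Lemma 3.5 we may take $a_k=\rho_jx_k$ and $b_k=G_jx_k$, and we have $G_j/M_j\lesssim\rho_j$. By Lemma 3.6 and (3.1), it suffices to prove

$$\mathbb E\sum_kx_k\lesssim h_j^\eta H^{(4-r)_+},\qquad\mathbb E\sum_k2^{-k}x_k\lesssim\epsilon^2(h_j/h_*)^{2v}.\tag{3.4}$$

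Put $\bar A_j=\min\{\bar A,H_j\}\in[1,H]$. On $E_k$,

$$S_j\lesssim\min\{K,2^{k/q}\},\qquad A_j\lesssim\min\{\bar A_j,2^{k/p}\}.$$

Since $\|X_j\|\lesssim h_jS_jA_j$ and $h_jS_j\le2A_j$, we also have

$$\|X_j\|^2\lesssim(h_jS_j)^uA_j^{4-u}\qquad(0\le u\le2).\tag{3.5}$$

*First bound in (3.4).* A nonempty class has $2^k\le\max\{K^q,\bar A_j^p\}$. Use (3.5) with $u=1$. If $K^q\ge\bar A_j^p$, sum the bound $x_k\lesssim h_j2^{k/q}\bar A_j^3$ over these $k$. Otherwise sum $x_k\lesssim h_jK2^{3k/p}$. Either way, $\sum_kx_k\lesssim h_jK\bar A_j^3$.

Because $3=r(1-1/q)+(4-r)+(r/q-1)$,

$$K\bar A_j^3\le K\bar A^{r(1-1/q)}\,H^{(4-r)_+}H_j^{r/q-1}.$$

The factor $K\bar A^{r(1-1/q)}$ has bounded expectation by Hölder's inequality and Lemma 3.4. Finally, $r/q-1=(p-q)/(d+q)$ and $H_j\asymp h_j^{-d/p}$, so $h_jH_j^{r/q-1}\asymp h_j^\eta$.

*Second bound in (3.4).* Put $\delta=1-2/p$ if $\beta\le1$, and $\delta=2v/q-1$ if $\beta>1$. In both cases

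$$0<\delta<1,\qquad 2v/q\le1+\delta,\qquad4-2v-p(1-\delta)=2(p-2)(v/\alpha-1)\ge0 .$$

As $A_j\le H$, it follows that $A_j^{4-2v}\le A_j^{p(1-\delta)}\epsilon^2h_*^{-2v}$. Then (3.5) with $u=2v$ gives

$$2^{-k}x_k\lesssim\epsilon^2(h_j/h_*)^{2v}\,\min\{K^q,2^k\}^{1+\delta}\,2^{-k\delta}.$$

The product of the last two factors sums over $k$ to $O(K^q)$, and $\mathbb EK^q\lesssim1$. ∎

### 3.3. Computational Complexity

Let $n(\epsilon)$ be the least budget of a procedure with $\operatorname{MISE}\le\epsilon^2$ for every model satisfying Assumptions 3.2 and 3.3. Let $n_{\rm fix}(\epsilon)$ be the same quantity for fixed designs. Recall $\lambda$ and $\lambda_0$ from (1.1).

**Theorem 3.10.** *Let $d\ge1$, $2<p<\infty$ and $1\le q\le p$, and let Assumption 3.1 hold. For all sufficiently small $\epsilon$,*

$$n(\epsilon)\asymp\begin{cases}\epsilon^{-2}\log(1/\epsilon)&\text{if }d=\lambda=2,\\ \epsilon^{-\lambda}&\text{otherwise.}\end{cases}$$

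*The estimator of Subsection 2.2 attains this order.*

**Theorem 3.11.** *Under the same conditions,*

$$\epsilon^{-\lambda_0}\lesssim n_{\rm fix}(\epsilon)\lesssim\epsilon^{-\lambda_0}\big(\log(1/\epsilon)\big)^{1+\lambda_0/2}.$$

The upper bounds are proved in Appendices A.4 and A.5. The lower bounds are Propositions 4.1 and 4.2. The table compares some cases.

| $(p,q)$ | $d$ | Best bound from [14] | Fixed-design exponent $\lambda_0$ | Order of $n(\epsilon)$ |
|---|---|---|---|---|
| $(4,4)$ | $1$ | $\epsilon^{-2}$ | $2$ | $\epsilon^{-2}$ |
| $(4,4)$ | $2$ | $\epsilon^{-2}\log^2(1/\epsilon)$ | $2$ | $\epsilon^{-2}\log(1/\epsilon)$ |
| $(4,4)$ | $\ge3$ | $\epsilon^{-d}$ | $d$ | $\epsilon^{-d}$ |
| $(7,1)$ | $1$ | not covered | $13/5$ | $\epsilon^{-2}$ |
| $(6,2)$ | $2$ | not covered | $5/2$ | $\epsilon^{-2}\log(1/\epsilon)$ |
| $(4,4/3)$ | $\ge3$ | not covered | $d+2$ | $\epsilon^{-d}$ |

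For $p=4$, Theorem 3.10 shows exactly how far the Lipschitz moment in [14] can be weakened. If $d\ge3$, then $\lambda=d$ if and only if $q\ge4/3$. If $d\le2$, then $\lambda=2$ only for $q=4$.

In the last row of the table, $\mathbb V$ is Lipschitz by (3.2). Standard Monte Carlo metamodeling with order $\epsilon^{-d}$ design points and order $\epsilon^{-2}$ replications at each is therefore an optimal fixed design, and the second sampling stage saves a factor $\epsilon^{-2}$. In general, $\lambda<\lambda_0$ if and only if $q<p$ and $p/(p-2)+d\beta>\max\{2,d\}$.

The logarithm is saved by a different mechanism. In dimension two, a level spanning $m$ dyadic scales has $G_jh_j^2\asymp m$, so it costs order $m\epsilon^{-2}$. Treating these scales as separate levels gives the bound $m^2\epsilon^{-2}$. We therefore let $\ell_j$ grow geometrically.

## 4. Lower Bounds

Every model in this section contains an independent fair sign $\zeta$ as a factor, so its mean is zero. It suffices to check Assumptions 3.2 and 3.3 up to constant factors.

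### 4.1. Powers of the Accuracy

We use standard bump-function and two-point arguments, with families adapted to the two moment conditions.

**Proposition 4.1.** *For small $\epsilon$, $n(\epsilon)\gtrsim\epsilon^{-\lambda}$ and $n_{\rm fix}(\epsilon)\gtrsim\epsilon^{-\lambda_0}$.*

*Proof.* Let $\delta>0$ be small. For each exponent $a$ in (1.1), we show that a budget of at most $c\delta^{-a}$ forces $\operatorname{MISE}\gtrsim\delta^2$. Taking $\delta$ to be a large multiple of $\epsilon$ then proves the claim.

For $a=2$, take $\mathcal Y=\zeta I$, constant in $\theta$, with $I$ Bernoulli of mean $\frac12\pm\delta$. The two variance functions differ by $2\delta$. The laws of $n$ seeds have Kullback–Leibler divergence $O(n\delta^2)$, so Le Cam's two-point bound applies.

For the other exponents, fix a small constant $h_0$. For $h\le h_0$, choose $N\asymp h^{-d}$ disjoint balls of radius $h$ in $\Theta$, with centers $c_i$. Let $\psi_i=(1-\|\cdot-c_i\|/h)_+$ and $B=\delta^{-1/(p-2)}$. Each seed carries independent Bernoulli variables $I,I_1,\dots,I_N$ of mean $B^{-p}$. For $\sigma\in\{0,1\}^N$, consider

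$$\begin{aligned}
&\text{(i)}&&\mathcal Y=\zeta\big(1+\delta\textstyle\sum_i\sigma_i\psi_i\big),&&h=h_0\delta;\\
&\text{(ii)}&&\mathcal Y=\zeta BI\textstyle\sum_i\sigma_i\psi_i,&&h=h_0\delta^\beta;\\
&\text{(iii)}&&\mathcal Y=\zeta B\textstyle\sum_iI_i\sigma_i\psi_i,&&h=h_0\delta^{q\beta/(d+q)}.
\end{aligned}$$

All three have bounded $p$th moments, and $\kappa\lesssim1$ in (i). Since $B^{q-p}=\delta^{q\beta}$, we have $\mathbb E\kappa^q\le\delta^{q\beta}h^{-q}\lesssim1$ in (ii), and $\mathbb E\kappa^q\le N\delta^{q\beta}h^{-q}\lesssim1$ in (iii). On the $i$th ball, $\mathbb V$ depends only on $\sigma_i$, and switching $\sigma_i$ changes it by at least $\delta\psi_i^2$.

Draw $\sigma$ uniformly. Say that a run *exposes* $\sigma_i$ if its input lies in the $i$th ball and the Bernoulli factor multiplying $\sigma_i$, if there is one, equals one. Given the seeds, the internal randomness and the exposed bits, the output of the procedure is determined and the other bits are still fair. If at most $N/2$ bits are exposed on average, the average MISE is thus $\gtrsim N\delta^2h^d\asymp\delta^2$.

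A run exposes at most one bit, so (i) and (ii) give the exponents $d$ and $d\beta$. In (iii), a run can expose a new bit only if it is the first run with its seed in its ball. It then does so with conditional probability at most $B^{-p}$. Hence budgets up to $NB^p/2$ are insufficient, which gives the last exponent in $\lambda$.

For a fixed design in (ii), the expected number of runs with $I=1$ is at most $nB^{-p}$. Again budgets up to $NB^p/2$ are insufficient, which gives the exponent $p/(p-2)+d\beta$. ∎

### 4.2. The Logarithm in Dimension Two

**Proposition 4.2.** *If $d=2$, every procedure with budget $n\ge2$ has worst-case $\operatorname{MISE}\gtrsim n^{-1}\log n$. Consequently, $n(\epsilon)\gtrsim\epsilon^{-2}\log(1/\epsilon)$.*

The proof is in Appendix B. It superposes Gaussian bumps on order $\log n$ scales, and stops the superposition wherever the gradient becomes large, so that the Lipschitz constant has bounded moments. The difficulty is that the stopping scale carries information. We use a stopping rule whose outcome has bounded expected description length from every starting state. One run then yields only a bounded amount of Fisher information, however it is chosen.

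## 5. Conclusion

We determined the exact order of the simulation budget for variance function estimation for all $d\ge1$, $2<p<\infty$ and $1\le q\le p$. Under the assumptions of [14], the result removes one logarithm in dimension two and shows that no further improvement in order is possible in any dimension. Under weaker moment conditions, two sampling stages are as good as any sequential procedure and can be polynomially better than every fixed design.

The results are theoretical, and no numerical study is reported. The budget counts simulation runs only, as in [14], and the constants depend on $d$. The estimator uses the values of $p$ and $q$. Adapting to unknown moments and finding the exact logarithmic factor in Theorem 3.11 remain open.

## Appendix A. Proofs in Section 3

### A.1. Proof of Lemma 3.4

The difference of the two outputs equals the difference of the two centered outputs. Extension increases the Lipschitz constant by a bounded factor and, by convexity, preserves the uniform bound on $p$th moments. Clipping increases neither. This proves the first two claims.

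Let $A=\|g\|_\infty$. Then $|g|\ge A/2$ on a ball of radius $\frac12\min\{1,A/K\}$, so $\|g\|_p^p\gtrsim A^p\min\{1,A/K\}^d$. If $A\ge K$, then $A^r\le A^p\lesssim\|g\|_p^p$. Otherwise $A^{p+d}\lesssim K^d\|g\|_p^p$, and

$$A^r\lesssim(K^q)^{d/(d+q)}\big(\|g\|_p^p\big)^{q/(d+q)}\le K^q+\|g\|_p^p .$$

Taking expectations proves the last claim. ∎

### A.2. Proof of Lemma 3.5

For $\xi\in\Xi_j$ we have $h_j\|\xi\|_\infty<1/2$. The denominator in $R_j$ therefore has modulus

$$2\sin(\pi h_j\|\xi\|_\infty)\ge4h_j\|\xi\|_\infty\ge\rho_j^{-1/2}.$$

Parseval's identity gives both inequalities, and $G_j\le\rho_j|\Xi_j|\lesssim\rho_jN_j$. If $d=2$, there are $8m$ frequencies with $\|\xi\|_\infty=m$. Hence $G_j\lesssim h_j^{-2}\sum_{1\le m<2^{\ell_j}}m^{-1}\lesssim\ell_jh_j^{-2}$. ∎

### A.3. Proof of Lemma 3.6

Write $M=M_j$. By Lemma 3.4, $\mathbb Ew_i\le\mathbb Es_j(U_i)\lesssim1$.

Condition on all scenarios and all $w_i$. The $M$ averages in Step 3 are then independent. Suppose $w_i=2^k$. The number $T$ of retained points of scenario $i$ is one plus a binomial variable with parameters $m_i$ and $|E_k|$. Given $T$, these points are independent and uniform on $E_k$. The $i$th average thus has conditional mean $\Psi_i=|E_k|^{-1}\int_{E_k}\Phi_j$, and its conditional integrated variance is at most

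$$b_k\,\mathbb E\frac1T\le\frac{b_k}{(m_i+1)|E_k|}\le\frac{b_k}{|E_k|}\cdot\frac{\sum_lw_l}{M2^k}.\tag{A.1}$$

Given scenario $i$, the event $w_i=2^k$ has probability $|E_k|$. The $\Psi_i$ are therefore independent and identically distributed, with $\mathbb E\Psi_i=\mathbb E\int\Phi_j$ and $\mathbb E\|\Psi_i\|_2^2\le\mathbb E\sum_ka_k$. Here the sums run over nonempty classes.

Averaging (A.1) over the other scenarios and then over $k$ gives at most $\mathbb E\sum_kb_k(M^{-1}+2^{-k}\mathbb Ew_1)$. The law of total variance completes the proof. ∎

### A.4. Proof of the Upper Bound in Theorem 3.10

Let $\Sigma=\sum_{j=1}^J\sqrt{C_j}$. Choose

$$M_0=\lceil\epsilon^{-\lambda}\rceil,\qquad M_j=N_j+\lceil\Sigma\sqrt{C_j}\rceil\quad(j\ge1).$$

The levels are independent, so Propositions 3.7–3.9 give $\operatorname{MISE}\lesssim\epsilon^2$. Since $\sum_jN_j\lesssim h_*^{-d}=\epsilon^{-\max\{d,d\beta\}}$, the budget is $O(\epsilon^{-\lambda}+\Sigma^2)$. It remains to choose the $\ell_j$.

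*Case 1: $d\ne2$ or $\beta>1$.* Take $\ell_j=j$. Then $\rho_j=4$ and

$$C_j\lesssim h_j^\eta\epsilon^{-\lambda}+h_j^{2v-d}h_*^{-2v}.$$

We have $2v\ne d$, because $1<2v\le2$ and $v=1$ only when $\beta\le1$. Summing the two geometric series and using (3.3),

$$\Sigma^2\lesssim\epsilon^{-\lambda}+h_*^{-2v}+h_*^{-d}\lesssim\epsilon^{-\lambda}.$$

*Case 2: $d=2$ and $\beta\le1$.* Here $v=1$ and $h_*=\epsilon$. Take

$$\ell_j=\min\{L,\ \lfloor(1+\eta/4)\ell_{j-1}\rfloor+1\}.$$

Then $\ell_j-\ell_{j-1}\le1+\eta\ell_j/4$, so $\rho_j\lesssim h_j^{-\eta/2}$. By Lemma 3.5,

$$C_j\lesssim h_j^{\eta/2}\epsilon^{-\lambda}+\ell_j\epsilon^{-2}.$$

For $j<J$ we have $\ell_j\ge(1+\eta/4)\ell_{j-1}$, so $\sum_j\sqrt{\ell_j}\lesssim\sqrt L$. Hence $\Sigma^2\lesssim\epsilon^{-\lambda}+\epsilon^{-2}\log(1/\epsilon)$. The second term matters only if $\lambda=2$.

Replacing $\epsilon$ by a small constant multiple gives $\operatorname{MISE}\le\epsilon^2$. ∎

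### A.5. Proof of the Upper Bound in Theorem 3.11

Take $\ell_j=j$, and form the differences $X_j$ from $g$ in place of $g_j$. Put $u=d/\lambda_0\le1$ and $t=\lambda_0/(\lambda_0-1)\in(1,2]$. Since $\lambda_0(1-u\beta)\ge p/(p-2)$, the identity in (3.2) gives $u/q+(2-u)/p\le1/t$. Hölder's inequality then gives $\mathbb E\|X_j(x)\|^t\lesssim h_j^{ut}$, uniformly in $x$.

On level $j\ge1$, use $M$ independent scenarios with one uniform point $U$ each, and average

$$R_j\big(U,\ X_j(U)\mathbf 1\{\|X_j(U)\|\le B_j\}\big),\qquad B_j=h_j^u(Mh_j^d)^{1/t}.$$

By Lemma 3.5, the mean squared $L_2$ error in estimating $\Pi_j\mathbb Eg^2$ is at most a constant times

$$\big(h_j^{ut}B_j^{1-t}\big)^2+\frac{h_j^{ut}B_j^{2-t}}{Mh_j^d}=2M^{-2/\lambda_0}.$$

For the zero frequency, average $g(U)^2\mathbf 1\{g(U)^2\le M^{1/t}\}$. The same bound holds because $2t\le p$.

The bands are orthogonal. Together with the approximation bounds in the proof of Proposition 3.7, this gives $\operatorname{MISE}\lesssim\epsilon^2+LM^{-2/\lambda_0}$. Choose $M\asymp(\sqrt L/\epsilon)^{\lambda_0}$. The design is fixed and uses $O(LM)$ runs. ∎

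## Appendix B. Proofs in Section 4

We prove two auxiliary lemmas and then Proposition 4.2. The notation of this appendix is independent of Subsection 2.2.

### B.1. Auxiliary Lemmas

Consider a sequence of questions about a standard Gaussian vector $\gamma$, of two types that occur in a fixed order. A *linear* question asks for $\langle a,\gamma\rangle$. A *discrete* question asks for the value of a function of $\gamma$ in a fixed finite set, and comes with nonnegative weights $\pi$ on that set of total mass at most one. The vector $a$, the function and the weights may depend measurably on the earlier answers. Let $\mathcal T$ be the list of all answers, and let $\Lambda$ be the sum of $\log(1/\pi(\text{answer}))$ over the discrete questions.

**Lemma B.1.** *If there are $k$ linear questions, then $\mathbb E\|\mathbb E[\gamma\mid\mathcal T]\|^2\le2k+4\,\mathbb E\Lambda$.*

*Proof.* Append $k$ independent standard normal coordinates to $\gamma$. Replace each $a$ by its normalized component orthogonal to the earlier vectors, or by an unused appended coordinate vector if that component is zero. The new answers determine the old ones, so the left side does not decrease. We may thus assume that the vectors are orthonormal along every history, defining the questions arbitrarily after impossible histories.

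Write $\mathbb E[\gamma\mid\mathcal T]=m(b,z)$, where $b$ lists the discrete answers and $z$ the linear ones. Let $\pi(b\mid z)$ be the product of the weights, so that $\sum_b\pi(b\mid z)\le1$ for every $z$.

Fix a string $b$, and ask the linear questions as if the discrete answers were $b$. The resulting answers $z^b$ are standard Gaussian in $\mathbb R^k$. Let $P$ be the projection onto the span of the queried vectors. Given $z^b$, the vector $(I-P)\gamma$ is standard Gaussian on the orthogonal complement, and $\|P\gamma\|=\|z^b\|$. With $m=m(b,z^b)$,

$$\mathbb E\big[e^{\langle\gamma,m\rangle/2-\|m\|^2/4}\,\big|\,z^b\big]\le e^{\|z^b\|\|Pm\|/2-\|Pm\|^2/4}\le e^{\|z^b\|^2/4}.$$

Multiply by $\pi(b\mid z^b)$, take expectations and sum over $b$. The true history is one of the pairs $(b,z^b)$, and all $z^b$ have the same law. For the true history we obtain

$$\mathbb E\,e^{\langle\gamma,m\rangle/2-\|m\|^2/4-\Lambda}\le2^{k/2}.$$

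Since $\mathbb E\langle\gamma,m\rangle=\mathbb E\|m\|^2$, Jensen's inequality gives $\frac14\mathbb E\|m\|^2-\mathbb E\Lambda\le\frac k2\log2$. ∎

For an integer $t\ge1$, let $\nu(t)$ be the largest $k$ such that $4^k$ divides $t$. Note that $1\le2^{\nu(t)}\le\sqrt t$.

**Lemma B.2.** *Let $W$ be a standard Brownian motion started from $w$ at an integer time $t_0\ge0$, and let $B-|w|\ge1$. Let $\tau$ be the first integer $t>t_0$ with $B-|W_t|\le2^{\nu(t)}$. There are weights $\pi$ on the integers above $t_0$, depending only on $(t_0,w,B)$ and of total mass at most one, such that $\mathbb E\log^2(1/\pi(\tau))\le C$ for an absolute constant $C$.*

*Proof.* Put $D_t=B-|W_t|$, and choose $j\ge0$ with $2^j\le D_{t_0}<2^{j+1}$. For an integer $t>t_0$, define

$$i(t)=(j-\nu(t))_+,\qquad k(t)=\big\lceil(t-t_0)/4^{j-i(t)}\big\rceil,\qquad\pi(t)=\frac{2^{-i(t)-1}}{k(t)(k(t)+1)}.$$

The integer $t$ is the $k(t)$th multiple of $4^{j-i(t)}$ after $t_0$. Thus $(i(t),k(t))$ determines $t$, and the total mass is at most one. Moreover,

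$$\log(1/\pi(\tau))\lesssim1+i(\tau)+\big(\log((\tau-t_0)/4^j)\big)_+ .$$

We show that both random terms have exponential tails, with absolute constants.

For $0\le l\le j$, let $T_l$ be the first real time at which $D=\frac342^l$. Given the past, with an absolute probability $c>0$, the process $W$ stays strictly within $2^l/4$ of $W_{T_l}$ during $[T_l,T_l+4^l]$. On this event $2^{l-1}<D<2^l$ throughout the interval. The interval contains a multiple of $4^l$, so for $l\ge1$ we get $\tau\le T_l+4^l<T_{l-1}$. By the strong Markov property, $\mathbb P(\tau\ge T_l)\le(1-c)^{j-l}$. If $i(\tau)\ge i\ge1$, then $D_\tau\le2^{j-i}$, so $\tau\ge T_{j-i+1}$. Hence $\mathbb P(i(\tau)\ge i)\le(1-c)^{i-1}$.

For the other term, assume $w\ge0$ by symmetry. Let $s\ge1$, $t=4^js$ and $y=t^{1/4}$. By the reflection principle, $W$ fails to reach $B+y$ within time $t$ with probability at most $(D_{t_0}+y)/\sqrt t\le3s^{-1/4}$. After reaching that level, it is below $B$ at the next integer time with probability at most $y^{-2}\le s^{-1/4}$. Therefore $\mathbb P(\tau-t_0>4^js+1)\le4s^{-1/4}$. ∎

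### B.2. Proof of Proposition 4.2

**Step 1: the models.** After rescaling, $\Theta$ contains an equilateral triangle of side one, which is generation $0$. Divide each triangle into nine congruent equilateral children, down to generation $L=\lceil\frac14\log_3n\rceil$. Triangles of generation $L$ are *leaves*. Let $\mathcal D$ be the set of all other triangles, so that $|\mathcal D|\le9^L\le9\sqrt n$. Ancestors are always strict ancestors.

For $Q\in\mathcal D$, the six children meeting at its centroid form a hexagon $Q^*$. Let $\psi_Q$ be the distance to the complement of $Q^*$. On each child of $Q$, the gradient of $\psi_Q$ is constant. It equals $0$ or $\pm u_i$, where $u_1,u_2,u_3$ are unit normals to the sides of the initial triangle.

Let $\mu\in[-L^{-1/2},L^{-1/2}]^{\mathcal D}$. A seed consists of a sign $\zeta$ and independent variables $\chi_Q\sim N(\mu_Q,1)$, $Q\in\mathcal D$.

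Each triangle $Q$ has three *walks*. For the $i$th, list from coarse to fine the ancestors $P$ with $\nabla\psi_P=\pm u_i$ on $Q$, and take the partial sums $W_t$ of the correspondingly signed $\chi_P$, with $W_0=0$. With $B=4\sqrt L$, a walk *halts* at the first $t\ge1$, if any, for which $B-|W_t|\le2^{\nu(t)}$. Call $Q$ *active* if none of its walks halts. The walks of an ancestor are initial segments of those of $Q$, so ancestors of active triangles are active. Define

$$F=L^{-1/2}\sum_{Q\in\mathcal D\text{ active}}\chi_Q\psi_Q,\qquad\mathcal Y=\zeta(1+F).$$

Consider the last active ancestor of a leaf. Its three walks end in $(-B,B)$, so on the leaf

$$\|\nabla F\|\le L^{-1/2}\big(3B+\max_Q|\chi_Q|\big).$$

The function $F$ is continuous, piecewise affine and zero outside the initial triangle. The same quantity therefore bounds its Lipschitz constant and $\|F\|_\infty$. Since $|\mathcal D|\le9^L$, each moment of this quantity is bounded uniformly in $L$ and $\mu$. Thus Assumptions 3.2 and 3.3 hold up to constants. The variance function is $\mathbb V_\mu=1+2\mathbb E_\mu F+\mathbb E_\mu F^2$.

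**Step 2: sensitivity to $\mu$.** Give the $\mu_Q$ independent prior densities $\sqrt L\cos^2(\pi\sqrt L\,t/2)$ on $|t|\le L^{-1/2}$. Each has Fisher information $\pi^2L$. Write $\varrho$ for the joint density, $\partial_Q$ for $\partial/\partial\mu_Q$, and $\mathbb E$ for expectation including the prior.

Let $\varphi_Q$ be $\mathbf 1_{Q^*}-\frac23\mathbf 1_Q$, normalized in $L_2$. These functions are orthonormal, because each has integral zero and is constant on the children of its triangle. By scaling, $\langle\psi_Q,\varphi_Q\rangle=c\,9^{-\ell}$ in generation $\ell$, with $c>0$. Put $v_Q(\mu)=\langle\mathbb V_\mu,\varphi_Q\rangle$.

Let $a_Q(\mu)$ be the probability that $Q$ is active. A walk that halts reaches absolute value at least $3\sqrt L$, while its mean is at most $\sqrt L$ in absolute value. The three walks have at most $L$ steps in total, so Kolmogorov's inequality gives $a_Q\ge3/4$.

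Whether $P$ is active depends only on the variables of its ancestors. Hence $\mathbb E_\mu F=L^{-1/2}\sum_P\mu_Pa_P(\mu)\psi_P$, where $a_P$ does not depend on $\mu_P$. The prior is centered, so $\mathbb E\,\partial_Q(\mu_Pa_P)=0$ for $P\ne Q$. Also, $F$ changes sign when all $\chi_P$ do. Thus $\mathbb E_\mu F^2$ is even in $\mu$, and its partial derivatives have prior mean zero. It follows that

$$\sum_Q\mathbb E\,\partial_Qv_Q=2L^{-1/2}\sum_Q\mathbb E[a_Q]\,\langle\psi_Q,\varphi_Q\rangle\ge\tfrac32c\sqrt L .\tag{B.1}$$

**Step 3: the information in $n$ runs.** We may assume that the procedure makes exactly $n$ runs and uses only the first $n$ seeds. Fix $\mu$, the signs and the internal randomness. Write the Gaussian vector of seed $m$ as $\mu+\gamma^{(m)}$.

For a run $(\theta,m)$, select a leaf $Q$ containing $\theta$ by a fixed rule, or an arbitrary leaf if there is none. Ask the following questions about seed $m$.

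1. Call an ancestor of $Q$ *old* if it is also an ancestor of a leaf selected in an earlier run with this seed. Each walk of $Q$ consists of some number $t_0$ of old steps, followed by new steps. Ask for $W_{t_0}$ for each of the three walks.
2. For each walk, ask for its halting time, with the answer "none" if it does not halt.
3. Ask for $F(\theta)$.

The halting times determine which ancestors of $Q$ are active, so the last question is linear. A run is thus simulated by four linear and three discrete questions. Let $\mathcal T$ be the full list of answers.

We now assign weights to the discrete questions. The old ancestors of $Q$ are all ancestors of a single earlier leaf $Q'$. For each of them except possibly the last, $Q$ and $Q'$ lie in the same child. When $t_0\ge1$, the first $t_0-1$ steps of a walk of $Q$ are therefore the first steps of the corresponding walk of $Q'$. So the earlier answers and $W_{t_0}$ determine whether, and when, the walk has halted by time $t_0$. If it has, give the known answer weight one.

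Otherwise $B-|W_{t_0}|\ge1$. Use the weights of Lemma B.2, giving "none" the total weight of the times beyond the end of the walk. All answers in earlier runs are functions of the variables attached to ancestors of previously selected leaves, in their respective seeds. Given those variables, the new steps still have their original independent Gaussian laws. There are at most $L$ new steps, with means at most $L^{-1/2}$ in absolute value. Their likelihood ratio with respect to centered steps therefore has second moment at most $e$. By the Cauchy–Schwarz inequality and Lemma B.2, the expectation of $\log(1/\pi(\text{answer}))$ is at most $\sqrt{eC}$.

Hence $\mathbb E_\mu\Lambda\lesssim n$, and Lemma B.1 gives $\sum_m\mathbb E_\mu\|\mathbb E_\mu[\gamma^{(m)}\mid\mathcal T]\|^2\lesssim n$.

Each question concerns a single seed and is chosen from the earlier answers. By induction, the seeds are conditionally independent given $\mathcal T$. For $m\ne m'$, the expected inner product of their conditional means therefore equals $\mathbb E_\mu\langle\gamma^{(m)},\gamma^{(m')}\rangle=0$. With $\Gamma=\sum_m\mathbb E_\mu[\gamma^{(m)}\mid\mathcal T]$, we obtain

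$$\mathbb E_\mu\|\Gamma\|^2\lesssim n ,\tag{B.2}$$

uniformly in $\mu$, the signs and the internal randomness.

**Step 4: the van Trees argument.** The functions $\mathbb V_\mu$ are uniformly bounded, so we may clip $\widehat{\mathbb V}$ without increasing its error. Let $\hat v_Q=\langle\widehat{\mathbb V},\varphi_Q\rangle$. Given the signs and the internal randomness, this is a function of $\mathcal T$. Differentiating the Gaussian density gives $\partial_Q\mathbb E_\mu\hat v_Q=\mathbb E_\mu[(\hat v_Q-v_Q)\Gamma_Q]$.

Since $\varrho$ vanishes on the boundary of the cube, the integral of $\partial_Q[\varrho\,(\mathbb E_\mu\hat v_Q-v_Q)]$ is zero. Therefore

$$\mathbb E\,\partial_Qv_Q=\mathbb E\big[(\hat v_Q-v_Q)(\Gamma_Q+\partial_Q\log\varrho)\big].$$

Sum over $Q$, and apply the Cauchy–Schwarz and Bessel inequalities. By (B.1) and (B.2),

$$L\lesssim\mathbb E\|\widehat{\mathbb V}-\mathbb V_\mu\|_2^2\,\big(n+L9^L\big).$$

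As $L9^L\lesssim n$ and $L\asymp\log n$, the prior average of the MISE is $\gtrsim n^{-1}\log n$. ∎
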